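# A Polynomial-Time Lower Bound Above the TSP Optimum for the Random Planar Pickup and Delivery Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pickup and delivery travelling salesman problem (PDTSP), each of $n$ pickups must be visited before its own delivery. We ask whether the length that these constraints add to a tour can be certified efficiently. We give a deterministic polynomial-time lower bound that is valid for every instance in the Euclidean plane. When the pickups and deliveries are independent and uniform in a square, the bound is at least $1+c$ times the optimal TSP length, with probability tending to one. Here $c$ is a very small positive absolute constant. On these instances the bound therefore recovers a fixed fraction of the cost of precedence. It uses one new inequality, whose validity is checked by a semidefinite program.

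**Keywords.** Pickup and delivery, precedence constraints, valid inequalities, semidefinite programming, probabilistic analysis.

## 1 Introduction

An exact algorithm for a routing problem depends on its lower bounds. When side constraints are added to the travelling salesman problem (TSP), the bounds known for the TSP remain valid, but none of them can exceed the TSP optimum. Any length caused by the side constraints has to be certified by other means.

In this paper the side constraints are those of the pickup and delivery travelling salesman problem (PDTSP). One vehicle of unlimited capacity leaves a depot, serves $n$ requests, and returns. A request consists of a pickup vertex and a delivery vertex, to be visited in this order. We write OPT for the optimal length, and TSP for the optimal length when the order is ignored. We call $\mathrm{OPT}-\mathrm{TSP}$ the *cost of precedence*.

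The polyhedral study of the PDTSP aims to recover this cost through cutting planes. Ruland and Rodin [18] used order and precedence constraints in a branch-and-cut algorithm, and Balas et al. [3] treated the asymmetric problem. Dumitrescu [7], whose report is our starting point, found the dimension of the PDTSP polytope and several classes of facets. The resulting algorithm of Dumitrescu et al. [8] solves instances with up to 35 requests. Models with additional variables are studied by Gouveia and Ruthmair [12]. In these works the quality of the bounds, where it is assessed, is measured by experiment.

The classical setting for an asymptotic comparison places the $2n$ vertices independently and uniformly in the unit square. Then $\mathrm{TSP}/\sqrt n$ converges to a positive constant [4], and the subtour elimination bound has a strictly smaller constant [11]. Stein [19] proposed a limiting value for $\mathrm{OPT}/\sqrt n$, which Haimovich [15] refuted. Any chosen $o(n)$ precedence constraints can be satisfied at an extra cost of $o(\sqrt n)$, by collecting their pickups first. A bound that gains a constant factor over TSP must therefore use a linear number of them. To our knowledge, no polynomial-time bound has been shown to gain such a factor.

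We will construct one. Our main result, Theorem 5.3, gives a polynomial-time computable number LB with $\mathrm{LB}\le\mathrm{OPT}$ on every planar Euclidean instance. On uniform random instances, with probability tending to one,

$$\mathrm{LB}\ge(1+c)\,\mathrm{TSP}\qquad\text{and}\qquad \mathrm{LB}-\mathrm{TSP}\ge c\,(\mathrm{OPT}-\mathrm{TSP}),$$

where $c>0$ is an absolute constant. The constant is far too small for computational use. The result shows that the TSP optimum is not an asymptotic barrier for efficient bounds.

The proof looks at the load of the vehicle after a small fixed fraction of its stops. In Section 3 we show that a nearly optimal TSP tour has by then met almost as many deliveries as pickups, and has travelled a bounded distance per stop. In Section 4 we certify that a feasible tour cannot do both. Section 5 combines the two facts in a Lagrangian bound.

The main new step is the certificate, which uses the dimension of the plane. A short tour meets about $r$ vertices per visited cell of side $r$. Such a cell holds about $r^2$ vertices, so random fluctuations are also of order $r$, and a test at one scale is inconclusive. When $J$ scales are combined, the contribution of the tour grows like $J$ and the fluctuations only like $\sqrt J$.

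Several techniques are borrowed. Grothendieck's inequality was used algorithmically by Alon and Naor [2], and on sparse random graphs by Guédon and Vershynin [14]. Treating large and small entries separately goes back to Kahn and Szemerédi [10]. Two-step matrices with a deleted diagonal are used by Florescu and Perkins [9], and the dissection in Section 5 is that of Karp [17]. Near-optimal random tours were studied numerically by Aldous and Percus [1]. Our way of counting them is close in spirit to the perturbation argument of Chatterjee and Ray [6].

## 2 Definitions and notation

As in [7], the pickup vertices are $V^p=\{1,\dots,n\}$, the delivery vertices are $V^d=\{n+1,\dots,2n\}$, and request $i$ has the ends $i$ and $n+i$. Let $W=V^p\cup V^d$, and let $V$ be $W$ together with the depot. We scale the instance so that every vertex $v$ has its location $X_v$ in $\Omega=[0,\sqrt n]^2$. Lengths are Euclidean. Arithmetic operations on coordinates, including square roots, count as single steps.

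For $S\subseteq V$, let $\mathrm{tsp}(S)$ be the length of a shortest closed tour through $S$, with $\mathrm{tsp}(S)=0$ if $|S|\le1$. This function is monotone, and $\mathrm{TSP}=\mathrm{tsp}(V)$. Following an optimal TSP tour twice shows that $\mathrm{OPT}\le2\,\mathrm{TSP}$.

**Definition 2.1** *The* load *and the* excess *of a set $S\subseteq W$ are*

$$\mathrm{load}(S)=|S\cap V^p|-|S\cap V^d|,\qquad \mathrm{exc}(S)=\mathrm{tsp}(S)+\mathrm{tsp}(W\setminus S)-\mathrm{tsp}(W).$$

**Assumption 2.2** *The locations $X_v$, $v\in W$, are independent and uniform in $\Omega$. The depot is any point of $\Omega$.*

This assumption is made in all probabilistic statements, and in no statement about validity. We write *whp* for "with probability tending to one as $n\to\infty$". The *$h$-grid* divides $\Omega$ into $h^2$ equal square cells. In every grid, a point on a line between cells belongs to the cell above it or to its right.

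**Proposition 2.3** *There is an absolute constant $C_0\ge1$ for which the following hold in every instance.*

1. *$\mathrm{TSP}\le C_0n$.*
2. *For $S\subseteq W$, some Hamiltonian cycle on $W$ visits $S$ consecutively and has length at most $\mathrm{tsp}(W)+\mathrm{exc}(S)+3\sqrt n$. In particular, $\mathrm{exc}(S)\ge-3\sqrt n$.*
3. *A curve of length $\ell$ meets at most $4(\ell/a+1)$ cells of a grid whose cells have side $a$.*
4. *For $S\subseteq W$ we have $\bigl|\mathrm{tsp}(S)-\sum_Q\mathrm{tsp}(S\cap Q)\bigr|\le C_0h\sqrt n$, where $Q$ ranges over the cells of the $h$-grid.*

**Proof.** These facts are standard [4, 17]. Sweeping $\Omega$ in strips gives a tour of length $O(\sqrt{pn})$ through any $p$ points, which proves 1. For 2, open the tours of $S$ and $W\setminus S$ and join them by two edges, each of length at most $\sqrt{2n}$. For 3, cut the curve into pieces of length at most $a$. Each piece meets at most four cells.

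For 4, the tours of the sets $S\cap Q$ can be joined by a tour through at most $h^2$ points. Conversely, the parts of an optimal tour of $S$ in the interior of $Q$ can be completed to a tour through $S\cap Q$, using the boundary of $Q$ at most twice. ■

We will use five classical inequalities. The first four can be found in [5], and the last in [2].

- *Efron–Stein.* If $Z$ is a function of independent variables and $Z_v$ does not depend on the $v$-th of them, then $\mathrm{Var}\,Z\le\sum_v\mathbb E(Z-Z_v)^2$.
- *Bernstein.* Suppose that $Z$ is a sum of independent centred variables of absolute value at most $B$, and that $\mathrm{Var}\,Z\le\nu$. Then $\mathbb P(Z>\sqrt{2\nu\lambda}+B\lambda)\le e^{-\lambda}$.
- *Maximal inequality.* If each of $p$ variables is a sum of at most $n$ independent fair signs, then their maximum has expectation at most $\sqrt{2n\ln p}$.
- *Sudakov.* Let $g$ be a standard Gaussian vector, and let $\mathcal N$ be a finite set of vectors at mutual distance at least $a$. Then $a\sqrt{\ln|\mathcal N|}\le C\,\mathbb E\max_{z\in\mathcal N}\langle z,g\rangle$, for an absolute constant $C$.
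- *Grothendieck.* For a real matrix $A$ and unit vectors $z_u$, we have $\sum_{u,v}A_{uv}\langle z_u,z_v\rangle\le2\max x^{\mathsf T}Ay$, where $x$ and $y$ range over vectors of signs.

## 3 Near-optimal tours of the TSP

In this section we ignore precedence. We show that a set of small excess has small load, and has a tour of bounded length per vertex, up to small additive errors.

### 3.1 The number of near-optimal tours

**Notation 3.1** *Let $\mathcal T_\varepsilon$ be the set of Hamiltonian cycles on $W$ of length at most $\mathrm{tsp}(W)+\varepsilon n$. Put $e_{va}=(X_v-X_a)/|X_v-X_a|$. For a Hamiltonian cycle $T$, define $\nabla_T\in(\mathbb R^2)^W$ by $\nabla_T(v)=e_{va}+e_{vb}$, where $a$ and $b$ are the neighbours of $v$ on $T$. Let $\rho_v$ be the distance from $v$ to the nearest other vertex of $W$.*

We have $\mathbb P(\rho_v\le x)\le2\pi x^2$, so $\mathbb E(1/\rho_v)\le6$. Also $\mathbb P(\rho_v>x)$ decreases exponentially in $x^2$, uniformly in $n$, so $\mathbb E\rho_v^2=O(1)$.

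**Proposition 3.2** *Let $g=(g_v)_{v\in W}$ consist of independent standard Gaussian vectors in $\mathbb R^2$. Put $\omega=\mathbb E_g\max_{T\in\mathcal T_\varepsilon}\langle\nabla_T,g\rangle$, a function of the locations. Then $\mathbb E\,\omega\le49\sqrt\varepsilon\,n$.*

**Proof.** Let $s=\sqrt\varepsilon$, move each vertex to $X_v+sg_v$, and let $L'$ be the length of a shortest tour through the new points.

Let $f:\mathbb R\to[0,\sqrt n]$ be even, periodic with period $2\sqrt n$, and equal to the identity on $[0,\sqrt n]$. Applying $f$ to both coordinates folds the plane onto $\Omega$ without increasing distances. The folded points are independent and uniform in $\Omega$. Indeed, a coordinate of $X_v$ multiplied by a random sign is uniform modulo $2\sqrt n$, and it remains so after independent symmetric noise is added. Therefore

$$\mathbb E L'\ge\mathbb E\,\mathrm{tsp}(W).\tag{1}$$

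For vectors $x\ne0$ and $y$ we have $|x+y|\le|x|+\langle x,y\rangle/|x|+|y|^2/(2|x|)$. We apply this to each edge of a cycle $T\in\mathcal T_\varepsilon$. After the move, the length of $T$ is at most

$$\mathrm{tsp}(W)+\varepsilon n+s\langle\nabla_T,g\rangle+2s^2\sum_{v\in W}|g_v|^2/\rho_v .$$

Now minimise over $T$ and take expectations. Since $g$ is symmetric, we obtain

$$\mathbb EL'\le\mathbb E\,\mathrm{tsp}(W)+\varepsilon n-s\,\mathbb E\omega+48s^2n.$$

The claim follows from (1). ■

**Theorem 3.3** *For every $\xi\in(0,1)$ there is $\varepsilon\in(0,1]$ such that $\mathbb P(|\mathcal T_\varepsilon|>e^{\xi n})\le\xi$ for all large $n$.*

**Proof.** We encode a cycle by an approximation of $\nabla_T$ and a short list of edges. Put $C_1=C_0+1$. Every cycle in $\mathcal T_\varepsilon$ has length at most $C_1n$. We choose constants $\gamma,R,\tau,\varepsilon$ in this order.

*1. Lists of edges.* For $\gamma\in(0,1/4)$, let $H$ be the number of forests on $W$ with at most $8\gamma n$ edges and total length at most $C_1n$. For a fixed forest with $j$ edges and random length $\ell$, integrating out one leaf at a time gives $\mathbb Ee^{-\gamma\ell}\le(2\pi/(\gamma^2n))^j$. There are at most $(2n^2)^j/j!$ forests with $j$ edges. Hence

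$$\mathbb EH\le e^{\gamma C_1n}\sum_{j\le8\gamma n}\frac{(4\pi n/\gamma^2)^j}{j!}\le e^{\gamma C_1n}(5/\gamma^3)^{8\gamma n}.$$

Choose $\gamma$ so that the right-hand side is at most $e^{\xi n/4}$. Then $H\le e^{\xi n/2}$ whp.

*2. Ambiguous vertices.* Put $R=C_1/\gamma$. Call $v$ *ambiguous* if there are two different pairs $\{a,b\}$ and $\{a',b'\}$ of other vertices, all within distance $R$ of $v$, with

$$|e_{va}+e_{vb}-e_{va'}-e_{vb'}|\le2\tau .$$

We may name the vertices so that $a\notin\{a',b'\}$. Given the other locations, $e_{va}$ must lie on an arc of length at most $4\pi\tau$. Thus $X_a$ lies in a sector of area at most $2\pi\tau R^2$. Each of the other two or three vertices is within distance $R$ of $v$ with probability at most $\pi R^2/n$.

Summing over the choices of vertices shows that $v$ is ambiguous with probability $O(\tau R^8)$. Choose $\tau$ so that, with probability at least $1-\xi/3$, at most $\gamma n$ vertices are ambiguous.

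*3. Approximations.* Let $\mathcal N$ be a maximal subset of $\{\nabla_T:T\in\mathcal T_\varepsilon\}$ with mutual distances at least $\tau\sqrt{\gamma n}$. Since $\omega\ge0$, Proposition 3.2 gives $\omega\le147\sqrt\varepsilon\,n/\xi$ with probability at least $1-\xi/3$. In that case Sudakov's inequality gives

$$\ln|\mathcal N|=O\bigl(\varepsilon n/(\xi^2\tau^2\gamma)\bigr).$$

Choose $\varepsilon$ so that this is at most $\xi n/2$.

*4. The encoding.* Suppose that the three events above hold. For $T\in\mathcal T_\varepsilon$, take $z\in\mathcal N$ within distance $\tau\sqrt{\gamma n}$ of $\nabla_T$. Call $v$ *exceptional* if it is ambiguous, or lies on an edge of $T$ longer than $R$, or satisfies $|\nabla_T(v)-z(v)|>\tau$. There are at most $\gamma n+2\gamma n+\gamma n$ exceptional vertices. The edges of $T$ incident with them therefore form a forest $F$ counted by $H$.

The pair $(z,F)$ determines $T$. If $v$ has degree two in $F$, its neighbours are listed. Otherwise $v$ is not exceptional, and its neighbours are the unique pair $\{a,b\}$ within distance $R$ of $v$ such that $|e_{va}+e_{vb}-z(v)|\le\tau$. Hence $|\mathcal T_\varepsilon|\le|\mathcal N|\,H\le e^{\xi n}$. ■

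### 3.2 Sets of small excess

**Proposition 3.4** *For every $\xi\in(0,1)$ there is $\theta\in(0,1]$ such that, whp,*

$$\theta\,\mathrm{load}(S)\le\tfrac12\mathrm{exc}(S)+\theta\xi n\qquad\text{for all }S\subseteq W.\tag{2}$$

**Proof.** Choose $\xi'>0$ with $2\sqrt{\xi'}+\xi'\le\xi/2$. Let $\varepsilon$ be given by Theorem 3.3 for $\xi'$, and put $\theta=\varepsilon/4$.

Let $\mathcal F$ be the family of sets of excess at most $\varepsilon n/2$. For large $n$, Proposition 2.3(2) shows that each of them is visited consecutively by a cycle in $\mathcal T_\varepsilon$. Thus $|\mathcal F|\le4n^2|\mathcal T_\varepsilon|$, and $\ln|\mathcal F|\le2\xi'n$ with probability at least $1-\xi'$.

Condition on the $n$ unordered pairs of points $\{X_i,X_{n+i}\}$. This determines $\mathcal F$ as a family of sets of points. Independent fair coins then decide which point of each pair is the pickup. The load of a fixed set of points is a sum of at most $n$ independent signs, one for each pair that it separates. Since loads never exceed $n$, the maximal inequality gives

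$$\mathbb E\max_{S\in\mathcal F}\mathrm{load}(S)\le(2\sqrt{\xi'}+\xi')n\le\xi n/2 .$$

Let $Z=\max_{S\subseteq W}\bigl(\theta\,\mathrm{load}(S)-\frac12\mathrm{exc}(S)\bigr)$. The empty set gives the value zero, and every set outside $\mathcal F$ gives a negative value. Using $\mathrm{exc}(S)\ge-3\sqrt n$, we obtain $\mathbb EZ\le\theta\xi n/2+O(\sqrt n)$.

To see that $Z$ is concentrated, write

$$2Z=\mathrm{tsp}(W)-\min_S\bigl(\mathrm{tsp}(S)+\mathrm{tsp}(W\setminus S)-2\theta\,\mathrm{load}(S)\bigr).$$

Deleting a vertex $v$ changes each of the two terms by at most $2\rho_v+2$. This is because $v$ can be skipped in any tour, and can be inserted next to its nearest neighbour. The Efron–Stein inequality gives $\mathrm{Var}\,Z=O(n)$, so $Z\le\theta\xi n$ whp. ■

**Proposition 3.5** *Whp,*

$$\mathrm{tsp}(S)\le960\,|S|+2\,\mathrm{exc}(S)+6\sqrt n\qquad\text{for all }S\subseteq W.\tag{3}$$

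**Proof.** Let $b=20$, and divide $\Omega$ into equal square cells of side between $b$ and $2b$. Two cells are adjacent if they share a side or a corner. There are at most $n(8e)^p$ connected sets of $p$ cells, and each has $2^p$ subsets. Any $j$ given cells are empty, meaning that they contain no vertex of $W$, with probability at most $e^{-jb^2}$. Since $16e<e^4$, a union bound shows that whp, for every $p$, each connected set of $p$ cells has at most $(4p+2\ln n)/b^2$ empty cells.

Assume this, and let $S\ne\emptyset$. The set $\mathcal A$ of cells met by an optimal tour of $S$ is connected, and $|\mathcal A|\le4(\mathrm{tsp}(S)/b+1)$. Let $\mathcal B$ consist of the cells of $\mathcal A$ that are empty or contain a vertex of $S$. Then

$$|\mathcal B|\le|S|+16\,\mathrm{tsp}(S)/b^3+O(\ln n).$$

Each cell of $\mathcal A\setminus\mathcal B$ contains a vertex of $W\setminus S$, which we take as its representative. The representative of a cell of $\mathcal B$ is its centre. Choose a spanning forest of $\mathcal A$ whose roots are the cells of $\mathcal A\setminus\mathcal B$. Link the representative of each cell of $\mathcal B$ to that of its parent, and link each vertex of $S$ to the representative of its cell. Every link has length at most $6b$. If $\mathcal A=\mathcal B$, use a single root instead, and link it to a vertex of $W\setminus S$, if there is one, at cost at most $\sqrt{2n}$.

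Adding two copies of every link to a tour of $W\setminus S$ gives a closed walk through $W$. Since $192/b^2\le1/2$, for large $n$ we have

$$\begin{aligned}\mathrm{tsp}(W)&\le\mathrm{tsp}(W\setminus S)+12b(|S|+|\mathcal B|)+2\sqrt{2n}\\&\le\mathrm{tsp}(W\setminus S)+480|S|+\tfrac12\mathrm{tsp}(S)+3\sqrt n .\end{aligned}$$

This is equivalent to (3). ■

## 4 A valid inequality for the PDTSP

An initial part of a feasible tour that contains many deliveries also contains many complete requests. We now give a test certifying that no short tour passes through many complete requests.

### 4.1 A semidefinite test

**Notation 4.1** *For a fixed integer $K\ge1$, put*

$$J=10^{12}K^4,\qquad m=2^{4J},\qquad\zeta=2^{-10J},\qquad r=2^{40J},\qquad\delta=2^{-81J}.$$

*For $n\ge r/\delta$, put*

$$t=\lceil\delta n\rceil,\qquad q=\lfloor\sqrt n/r\rfloor^2,\qquad k=8Kt/r,\qquad\alpha=k/q .$$

We have $\delta=2^{-J}r^{-2}$, $r\le t\le2\delta n$, and $n/(2r^2)\le q\le n/r^2$. In particular $t/q\le2^{2-J}$. It follows that

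$$q\le2^Jt,\qquad\alpha\le1/r=\zeta^4,\qquad\alpha^2nq\le128K^2t^2,\qquad\alpha^2n\le2^{9-J}K^2t.\tag{4}$$

We group the deliveries at $J$ scales. For $j=1,\dots,J$, a *$j$-cell* is a cell of the grid $2^j\mathbb Z^2$. These grids are nested. A request is *crowded* if the $J$-cell of its delivery contains more than $m$ deliveries. For different requests $i$ and $i'$, neither of them crowded, define

$$w_{ii'}=\sum_{j=1}^J2^{-j}\,\mathbf 1[\,n+i\text{ and }n+i'\text{ lie in the same }j\text{-cell}\,].$$

In all other cases, including $i=i'$, put $w_{ii'}=0$. Note that $0\le w_{ii'}\le1$.

We group the pickups at one much larger scale. Number the $q$ cells of the $\sqrt q$-grid, which have side at least $r$, and let $\varphi(i)$ be the cell containing pickup $i$. Define symmetric $q\times q$ matrices by

$$M_{uv}=\sum_{\varphi(i)=u,\ \varphi(i')=v}w_{ii'},\qquad P=I-\tfrac1q\mathbf 1\mathbf 1^{\mathsf T},\qquad\bar M=PMP .$$

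Let $D$ be the largest sum of at most $k$ row sums of $M$, and let

$$\beta=\max\{\langle\bar M,Y\rangle:\ Y\succeq0,\ \ Y_{uu}\le1\text{ for all }u,\ \ \mathrm{tr}\,Y\le k\}.\tag{5}$$

This program has rational data, and its feasible region is bounded and contains an explicit ball. A number $\hat\beta\in[\beta,\beta+1]$ can therefore be computed in polynomial time [13].

**Definition 4.2** *An instance* passes the $K$-test *if $n\ge r/\delta$, at most $t/2$ requests are crowded, and*

$$\hat\beta+2\alpha D<\frac{Jt}{64K}.\tag{6}$$

**Proposition 4.3** *Suppose that an instance passes the $K$-test. Then $\mathrm{tsp}(S)>Kt$ for every $S\subseteq W$ that contains both ends of $t$ requests.*

**Proof.** Suppose that $\mathrm{tsp}(S)\le Kt$. Among the $t$ requests, let $A$ be the set of those that are not crowded. Then $t/2\le|A|\le t$.

By Proposition 2.3(3) and $t\ge r\ge2^J$, the deliveries of $A$ occupy at most $8Kt/2^j$ of the $j$-cells. By the Cauchy–Schwarz inequality, at least $2^jt/(32K)$ ordered pairs from $A$, equal pairs included, have their deliveries in a common $j$-cell. We multiply by $2^{-j}$, sum over $j$, and remove the equal pairs. This gives

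$$\sum_{i,i'\in A}w_{ii'}\ge\frac{Jt}{32K}-t\ge\frac{Jt}{64K}.\tag{7}$$

Similarly, the pickups of $A$ occupy a set $U$ of at most $k$ cells of the $\sqrt q$-grid. Let $x$ be the incidence vector of $U$. As the weights are nonnegative, the sum in (7) is at most $x^{\mathsf T}Mx$. The matrix $xx^{\mathsf T}$ is feasible in (5), and $Px=x-(|U|/q)\mathbf 1$. Hence

$$x^{\mathsf T}Mx=x^{\mathsf T}\bar Mx+2\frac{|U|}q\,\mathbf 1^{\mathsf T}Mx-\frac{|U|^2}{q^2}\,\mathbf 1^{\mathsf T}M\mathbf 1\le\beta+2\alpha D .$$

Together with (7), this contradicts (6). ■

### 4.2 The load inequality

**Proposition 4.4 (Load Inequality)** *Suppose that an instance passes the $K$-test. Let $S$ consist of the first $4t$ vertices of $W$ on any feasible tour. Then*

$$\mathrm{load}(S)+\frac2K\,\mathrm{tsp}(S)\ge2t.\tag{8}$$

**Proof.** If $S$ has fewer than $t$ deliveries, then $\mathrm{load}(S)>2t$. Otherwise, precedence implies that $S$ contains both ends of $t$ requests and that $\mathrm{load}(S)\ge0$. Proposition 4.3 then gives (8). ■

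Up to an additive $\sqrt{2n}$, the term $\mathrm{tsp}(S)$ is at most the distance travelled within $S$. Thus (8) gives a linear cut in any formulation with variables that mark the first $4t$ vertices and the edges between them.

### 4.3 The test on random instances

**Theorem 4.5** *For every fixed integer $K\ge1$, an instance satisfying Assumption 2.2 passes the $K$-test whp.*

**Proof.** We first expose the deliveries and then the pickups.

*1. The weights.* We claim that whp at most $t/2$ requests are crowded, and

$$\sum_{i,i'}w_{ii'}\le2^{J+2}n,\qquad\sum_{i,i'}w_{ii'}^2\le8Jn.\tag{9}$$

For (9) we may ignore the rule that crowded requests have weight zero, since this only increases the sums. Two deliveries share a $j$-cell with probability at most $4^j/n$, so the first sum has expectation at most $2^{J+1}n$. If $j$ is the smallest scale at which they share a cell, their weight is at most $2^{1-j}$. Hence the second sum has expectation at most $4Jn$. A request is crowded with probability at most $(e4^J/m)^m\le2^{-m}\le\delta/4$.

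Deleting one delivery changes each of the three quantities by at most twice the number of deliveries in its $J$-cell. That number has a bounded second moment, because $J$ is fixed. By the Efron–Stein inequality the three variances are $O(n)$, and the claim follows.

We now fix deliveries with these properties. The weights are then fixed, and the cells $\varphi(1),\dots,\varphi(n)$ are independent and uniform.

*2. The row sums.* Put $w_i=\sum_{i'}w_{ii'}\le m$. For a set $U$ of at most $k$ cells, the corresponding row sums add up to $Z=\sum_iw_i\mathbf 1[\varphi(i)\in U]$. We have $\mathbb EZ\le2^{J+2}\alpha n$. The terms are independent and lie in $[0,m]$, so $\mathbb Ee^{Z/m}\le e^{2\mathbb EZ/m}$. Therefore

$$\mathbb P(Z>2^{J+3}\alpha n+mq)\le e^{-q}.$$

There are at most $2^q$ sets $U$. By (4), whp,

$$2\alpha D\le2^{J+4}\alpha^2n+2km\le8193K^2t.\tag{10}$$

*3. One pair of vectors.* Let $\mathcal K=\{x\in\mathbb R^q:\|x\|_\infty\le1,\ \|x\|_2^2\le k\}$. Fix $x,y\in\mathcal K$, and put $\bar x=Px$ and $\bar y=Py$. Then

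$$x^{\mathsf T}\bar My=\sum_{i\ne i'}w_{ii'}\,\bar x_{\varphi(i)}\,\bar y_{\varphi(i')}.$$

The variables $\bar x_{\varphi(i)}$ and $\bar y_{\varphi(i)}$ have mean zero and second moment at most $\alpha$. The terms of the sum are thus centred, and two terms are uncorrelated unless they involve the same unordered pair of requests. By (9), the variance is at most

$$\nu=16Jn\alpha^2 .$$

Group the nonzero terms by the $J$-cell that contains their two deliveries. Different groups involve disjoint sets of requests, so they are independent. Each group has at most $m^2$ terms, and its sum has absolute value at most $4m^2\|x\|_\infty\|y\|_\infty$. For $\lambda\le5q$, (4) gives $\sqrt{2\nu\lambda}\le144K\sqrt J\,t$. Bernstein's inequality yields

$$\mathbb P\Bigl(x^{\mathsf T}\bar My>144K\sqrt J\,t+4m^2\lambda\|x\|_\infty\|y\|_\infty\Bigr)\le e^{-\lambda}\qquad(0<\lambda\le5q).\tag{11}$$

*4. All pairs of vectors.* Let $\mathcal K_0=\{x\in\mathcal K:\|x\|_\infty\le\zeta\}$. For each set $U$ of at most $\zeta^2q$ cells, let $\mathcal K_U$ consist of the vectors of $\mathcal K$ supported on $U$. A vector of $\mathcal K$ has at most $k/\zeta^2\le\zeta^2q$ entries larger than $\zeta$ in absolute value. It is therefore the sum of a vector of $\mathcal K_0$ and a vector of some $\mathcal K_U$.

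By comparing volumes, a symmetric convex body $B$ of dimension $p$ has a *net* $N\subseteq B$ with $|N|\le9^p$ and $B\subseteq N+\frac14B$. For two such bodies and a bilinear form $f$ we have

$$\max_{B\times B'}f\le\max_{N\times N'}f+\tfrac12\max_{B\times B'}f.$$

So the maximum over the bodies is at most twice the maximum over the nets.

Fix nets for $\mathcal K_0$ and for all the $\mathcal K_U$. The first has at most $9^q$ points. The others together have at most $(9e/\zeta^2)^{\zeta^2q}\le e^{\zeta q/4}$ points. We apply (11) in two ways.

- There are at most $3\cdot81^q$ pairs of net points in which at least one point comes from the net of $\mathcal K_0$. For these we take $\lambda=5q$ and use $\|x\|_\infty\|y\|_\infty\le\zeta$.
- There are at most $e^{\zeta q/2}$ other pairs. For these we take $\lambda=\zeta q$ and use $\|x\|_\infty\|y\|_\infty\le1$.

In both cases the total failure probability tends to zero. In both cases, also,

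$$4m^2\lambda\|x\|_\infty\|y\|_\infty\le20m^2\zeta q\le20\cdot2^{-J}t\le t.$$

Thus, whp, $x^{\mathsf T}\bar My\le145K\sqrt J\,t$ for all pairs of net points. Passing to the bodies costs a factor of two, and splitting both vectors costs a factor of four. Hence, whp,

$$\max_{x,y\in\mathcal K}x^{\mathsf T}\bar My\le1160K\sqrt J\,t.\tag{12}$$

*5. The semidefinite program.* A feasible matrix in (5) has the form $Y_{uv}=a_ua_v\langle z_u,z_v\rangle$, where the $z_u$ are unit vectors and $a=(\sqrt{Y_{uu}})_u\in\mathcal K$. Apply Grothendieck's inequality to the matrix $(a_ua_v\bar M_{uv})$. Since $\mathcal K$ is closed under changing the signs of coordinates, (12) gives $\beta\le2320K\sqrt J\,t$.

Finally, we use (10) and $\sqrt J=10^6K^2$ to obtain

$$\hat\beta+2\alpha D\le\bigl(2320K\sqrt J+8194K^2\bigr)t<\frac{Jt}{64K}.$$

This is (6). ■

The test also applies to fleets, where its gain over the TSP optimum can be an arbitrarily large factor.

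**Corollary 4.6** *Suppose that the requests must be served by closed routes through the depot, with both ends of each request on the same route and at most $\lceil\delta n\rceil$ requests per route. For fixed $K$ and under Assumption 2.2, the $K$-test whp certifies that the total length is at least $\frac K{4C_0}\mathrm{TSP}$. This factor is of order $(\log(1/\delta))^{1/4}$.*

**Proof.** Merge the routes greedily into groups that serve between $t$ and $2t$ requests, leaving fewer than $t$ requests over. There are at least $n/(4t)$ groups. If the test is passed, each has length greater than $Kt$ by Proposition 4.3. Now use Theorem 4.5 and $\mathrm{TSP}\le C_0n$. ■

## 5 A lower bound for the PDTSP

From now on $K=8000$, and $\delta$ and $t$ are as in Notation 4.1. Let $\theta$ be the constant of Proposition 3.4 for $\xi=\delta/2$. We use $\theta$ as a multiplier for the load inequality. For $S\subseteq W$, define

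$$\Lambda(S)=\mathrm{load}(S)+\frac2K\mathrm{tsp}(S)-\frac{|S|}4,\qquad G(S)=\mathrm{tsp}(S)+\mathrm{tsp}(W\setminus S)-\theta\Lambda(S).$$

The function $G$ does not depend on how pickups are paired with deliveries. This allows us to minimise it approximately, one cell at a time.

**Definition 5.1** *If the instance fails the $K$-test, put $\mathrm{LB}=0$. Otherwise let $h=\lceil\sqrt{n/\ln n}\,\rceil$. If some cell of the $h$-grid contains more than $12\ln n$ vertices of $W$, again put $\mathrm{LB}=0$. In the remaining case, put*

$$\Gamma=\sum_Q\ \min_{S\subseteq W\cap Q}\Bigl(\mathrm{tsp}(S)+\mathrm{tsp}\bigl((W\cap Q)\setminus S\bigr)-\theta\Lambda(S)\Bigr),$$

$$\mathrm{LB}=\Gamma+\theta t-2C_0h\sqrt n-3\sqrt n ,$$

*where $Q$ ranges over the cells of the $h$-grid.*

**Proposition 5.2** *For every instance in $\Omega$, the number $\mathrm{LB}$ is computable in deterministic polynomial time and satisfies $\mathrm{LB}\le\mathrm{OPT}$.*

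**Proof.** The test takes polynomial time. In a cell with $p\le12\ln n$ vertices, dynamic programming [16] finds the optimal tours of all subsets in time $2^pp^{O(1)}$. Hence $\Gamma$ is computable in polynomial time.

For validity, only the last case of the definition needs a proof. Load and cardinality are additive over cells. The coefficients of $\mathrm{tsp}(S)$ and $\mathrm{tsp}(W\setminus S)$ in $G(S)$ lie in $[0,1]$. By Proposition 2.3(4),

$$\Bigl|\Gamma-\min_{S\subseteq W}G(S)\Bigr|\le2C_0h\sqrt n.\tag{13}$$

Let $S$ consist of the first $4t$ vertices of $W$ on an optimal feasible tour. By (8), $\Lambda(S)\ge t$. The tour contains disjoint paths through $S$ and through $W\setminus S$, and each can be closed by an edge of length at most $\sqrt{2n}$. Therefore

$$\mathrm{OPT}\ge G(S)+\theta\Lambda(S)-3\sqrt n\ge G(S)+\theta t-3\sqrt n\ge\mathrm{LB},$$

where the last step uses (13). ■

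We can now prove our main result.

**Theorem 5.3** *There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm with the following properties. For every PDTSP instance in a square of the Euclidean plane, the algorithm returns a number $\mathrm{LB}\le\mathrm{OPT}$. If the $n$ pickups and $n$ deliveries are independent and uniform in the square, then, with probability tending to one,*

$$\mathrm{LB}\ge(1+c)\,\mathrm{TSP}\qquad\text{and}\qquad\mathrm{LB}-\mathrm{TSP}\ge c\,(\mathrm{OPT}-\mathrm{TSP}).$$

**Proof.** Scale the square to $\Omega$ and use Definition 5.1. The first assertion is Proposition 5.2.

A random instance passes the test whp, by Theorem 4.5. The number of vertices of $W$ in a cell of the $h$-grid is binomial with mean at most $2\ln n$. It exceeds $12\ln n$ with probability at most $(e/6)^{12\ln n}\le n^{-8}$. So, whp, we are in the last case of Definition 5.1. We may also assume (2), with $\xi=\delta/2$, and (3).

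Let $S\subseteq W$. Since $2\cdot960/K\le1/4$, inequality (3) gives

$$\frac2K\mathrm{tsp}(S)-\frac{|S|}4\le\frac4K\bigl(\mathrm{exc}(S)+3\sqrt n\bigr).$$

The right-hand side is nonnegative by Proposition 2.3(2), and $4\theta/K\le1/2$. Multiplying by $\theta$ and adding (2), we find

$$\theta\Lambda(S)\le\mathrm{exc}(S)+\tfrac12\theta\delta n+\tfrac32\sqrt n .$$

Consequently, for every $S\subseteq W$,

$$G(S)=\mathrm{tsp}(W)+\mathrm{exc}(S)-\theta\Lambda(S)\ge\mathrm{tsp}(W)-\tfrac12\theta\delta n-\tfrac32\sqrt n .$$

We have $t\ge\delta n$, $h\sqrt n=o(n)$, and $\mathrm{tsp}(W)\ge\mathrm{TSP}-3\sqrt n$. By (13),

$$\mathrm{LB}\ge\mathrm{TSP}+\tfrac12\theta\delta n-o(n).$$

Since $\mathrm{TSP}\le C_0n$, the first inequality holds with $c=\theta\delta/(4C_0)$. The second follows from $\mathrm{OPT}-\mathrm{TSP}\le\mathrm{TSP}$. ■

## 6 Conclusions and future work

We have shown that, on uniform random instances in a square, a fixed fraction of the cost of precedence can be certified in polynomial time. The pairing of pickups with deliveries enters through a single semidefinite test. That test validates one inequality, and the remaining computation is local.

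The fraction we obtain is extremely small, and we do not know whether a polynomial-time bound can reach $(1-o(1))\,\mathrm{OPT}$ on these instances. Our certificate is also specific to the plane: in dimension $d\ge3$, the fluctuations in a cell of side $r$ are of order $r^{d/2}$ and exceed the contribution of a tour. On the computational side, it remains to be seen whether load inequalities, with weights optimised for the instance, can strengthen a branch-and-cut algorithm based on the facets of [7, 8].
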